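# The exact rate and limit law of the full-sample optimal linear predictor

Claude

*Autonomous unpublished manuscript*

**Abstract**

McMurry and Politis (2015) forecast a stationary time series from its entire observed history by inverting a banded and tapered estimate of the $n\times n$ autocovariance matrix. They showed that the forecast approaches the oracle linear predictor in probability, under conditions that force the banding parameter $l$ to be $o(n^{1/3})$ and restrict the decay of the autoregressive coefficients. We remove the decay conditions and allow $l=o(n/\log^6 n)$. We also show that the distance to the oracle is of order $(l/n)^{1/2}$ plus the Euclidean norm of the autocovariances discarded by the taper. For diverging $l$ and Riemann integrable tapers this order is exact, and the estimation error is asymptotically normal with an explicit variance. Only four moments, summable physical dependence and a positive spectral density are required. Partial-sample predictors and data-based bandwidths are also treated.

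## 1 Introduction

Suppose $X_1,\dots,X_n$ are observed from a stationary time series with mean zero and autocovariances $\gamma_s=E[X_tX_{t-s}]$. The linear forecast of $X_{n+1}$ with the smallest mean squared error is the *oracle*

$$\tilde X_{n+1}=\sum_{j=1}^n\phi_j(n)X_{n+1-j},\qquad \phi(n)=\Gamma_n^{-1}\gamma(n),\tag{1}$$

where $\Gamma_n=[\gamma_{i-j}]_{i,j=1}^n$ and $\gamma(n)=(\gamma_1,\dots,\gamma_n)'$. McMurry and Politis (2015), henceforth MP, replaced the autocovariances in (1) by tapered estimates with banding parameter $l$. They called the result the Full-Sample Optimal (FSO) predictor $\hat X_{n+1}$. Their main result, Theorem 3, is that $\hat X_{n+1}-\tilde X_{n+1}=o_p(1)$. It gives no rate, and its conditions imply $l=o(n^{1/3})$.

More is known about the matrix and the coefficients than about the forecast. Wu and Pourahmadi (2009) and McMurry and Politis (2010) estimated $\Gamma_n$ in operator norm at the rate $r_n=ln^{-1/2}+\sum_{s\ge l}|\gamma_s|$; see also Bickel and Gel (2011). Under stronger conditions, Xiao and Wu (2012) and Cai et al. (2013) reduced the first term to $(l\log n/n)^{1/2}$, and Huang et al. (2026) attained minimax rates adaptively. Chen et al. (2016) studied a sparse estimator of $\phi(n)$, and Proietti and Giovannelli (2018) studied a different predictor, built from tapered partial autocorrelations.

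Rates for the coefficients do not transfer directly to the forecast, because the estimated coefficients depend on the observations they multiply. Separating the two by the Cauchy–Schwarz inequality, as MP do, loses a factor of at least $l^{1/2}$.

The classical way to avoid this difficulty is to forecast an independent copy of the series. Bhansali (1977, 1978) found the cost of estimation in that setting, for windowed spectral estimates and for long autoregressions. Jirak and Köstenberger (2024) treated autoregressions in the same setting under physical dependence, with more than eight moments and orders $o(n^{1/2})$. For forecasts of the observed series, Ing and Wei (2003) expanded the mean squared error of least squares autoregressions of order $o(n^{1/2})$ with independent innovations. These are the closest precedents for the variance formula below.

In the present work we prove that

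$$\hat X_{n+1}-\tilde X_{n+1}=O_p\Big\{(l/n)^{1/2}+\Big(\sum_{s>l}\gamma_s^2\Big)^{1/2}\Big\}$$

for bandwidths up to $o(n/\log^6n)$, and we determine the limit law. The main step shows that the forecast origin can be moved far into the future, with the estimated coefficients held fixed, at almost no change in the law of the error.

Section 2 defines the predictors and Section 3 states the results. Section 4 deals with corrections to positive definiteness, and Section 5 concludes. The proofs are in Section 6.

## 2 Estimation set-up

### 2.1 Estimating the autocovariance matrix

Let $\check\gamma_s=n^{-1}\sum_{t=1}^{n-|s|}X_tX_{t+|s|}$. For a taper $\kappa$, an integer $l\ge1$ and $1\le p\le n$, put

$$\hat\gamma_s=\kappa(|s|/l)\check\gamma_s,\qquad \hat\Gamma_p=[\hat\gamma_{i-j}]_{i,j=1}^p,\qquad \hat\gamma(p)=(\hat\gamma_1,\dots,\hat\gamma_p)'.$$

Before inversion, $\hat\Gamma_p$ is replaced by a positive definite matrix $\hat\Gamma_p^*$. We require only that, for some fixed sequence $t_n\to0$,

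$$\hat\Gamma_p^*=\hat\Gamma_p\quad\text{whenever the smallest eigenvalue of $\hat\Gamma_p$ exceeds } t_n\hat\gamma_0.\tag{2}$$

Section 4 discusses the four corrections proposed by MP.

### 2.2 Estimating the prediction coefficients

Let $\hat\phi(p)=(\hat\Gamma_p^*)^{-1}\hat\gamma(p)$ and $\phi(p)=\Gamma_p^{-1}\gamma(p)$. The predictor and its oracle are

$$\hat X_{n+1}=\sum_{j=1}^p\hat\phi_j(p)X_{n+1-j},\qquad \tilde X_{n+1}=\sum_{j=1}^p\phi_j(p)X_{n+1-j}.$$

The choice $p=n$ gives the FSO predictor. A general $p=p_n$ gives MP's Partial-Sample Optimal (PSO) predictor. In Section 3, $p=n$ unless stated otherwise.

Define $\bar\Gamma_p$, $\bar\phi(p)$ and $\bar X_{n+1}$ as for the oracle, but from the tapered true autocovariances $\kappa(|s|/l)\gamma_s$. The error splits into an estimation part and a tapering part:

$$\hat X_{n+1}-\tilde X_{n+1}=S_n+B_n,\qquad S_n=\hat X_{n+1}-\bar X_{n+1},\quad B_n=\bar X_{n+1}-\tilde X_{n+1}.$$

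## 3 Asymptotic results

### 3.1 Basic assumptions

As in Wu (2005), $X_t$ is a fixed measurable function of $(\dots,\epsilon_{t-1},\epsilon_t)$, where the $\epsilon_t$ are i.i.d. For any function $Q$ of the innovations, $Q^{(t)}$ denotes its value when $\epsilon_t$ is replaced by an independent copy. Write $\|Q\|_r=(E|Q|^r)^{1/r}$ and

$$\delta_X(k)=\|X_k-X_k^{(0)}\|_4,\qquad \Delta(X)=\sum_{k\ge0}\delta_X(k).$$

**Assumption 1.** $EX_0=0$, $EX_0^4<\infty$ and $\Delta(X)<\infty$.

**Assumption 2.** The taper $\kappa:[0,\infty)\to[-1,1]$ equals 1 on $[0,1]$ and vanishes on $(c_\kappa,\infty)$, where $c_\kappa\ge1$.

**Assumption 3.** $l\log^6n/n\to0$ and $\sum_{s>l}|\gamma_s|\to0$.

**Assumption 4.** The function $F(\omega)=\sum_s\gamma_se^{is\omega}$, which is $2\pi$ times the spectral density, satisfies $0<c_1\le F\le c_2<\infty$.

MP make Assumptions 1, 2 and 4. In place of Assumption 3 they impose the stronger condition $r_n\to0$. With $\phi_j^\infty$ the AR($\infty$) coefficients, their Theorem 3 further requires a sequence $k_n$ and an $\varepsilon>0$ such that

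$$\frac{k_n}{l\,n^{\varepsilon}}\to\infty,\qquad r_nk_n^{1/2}\to0,\qquad n\sum_{j>k_n}(\phi_j^\infty)^2\to0,\qquad n^{1/2}\sum_{j>n}|\phi_j^\infty|\to0.\tag{3}$$

None of the conditions in (3) is used here.

Let $\sigma^2$ be the variance of the one-step linear prediction error given the infinite past. Define

$$\beta_n^2=\sum_{s=1}^p\{1-\kappa(s/l)\}^2\gamma_s^2,\qquad R_n=\Big\{\frac{\min(l,p)}n\Big\}^{1/2}+\beta_n,$$

$$s_n^2=\frac{\sigma^2}{n}\sum_{s=1}^p\kappa(s/l)^2,\qquad v_n^2=s_n^2+EB_n^2 .$$

Note that $\beta_n^2\le4\sum_{s>l}\gamma_s^2$.

### 3.2 Convergence of the coefficient vector

**Theorem 1.** *Under Assumptions 1–4, $|\hat\phi(n)-\phi(n)|_2=O_p(R_n)$. If also $l\to\infty$ and $\kappa$ is Riemann integrable, then $v_n\asymp R_n$ and*

$$v_n^{-2}\{\hat\phi(n)-\phi(n)\}'\,\Gamma_n\{\hat\phi(n)-\phi(n)\}\to1\quad\text{in probability}.$$

The quadratic form is the excess risk in forecasting an independent copy of the series. Our main results show that the same scale governs the forecast of the observed series.

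### 3.3 Optimal prediction using the full sample

**Theorem 2.** *Under Assumptions 1, 2 and 4 there is a constant $C$, depending only on the process, $c_\kappa$ and $(t_n)$, with the following property. For all $n\ge3$, all $x>0$ and all $l$ with $\sum_{s>l}|\gamma_s|\le c_1/16$,*

$$P\big(|\hat X_{n+1}-\tilde X_{n+1}|>xR_n\big)\le\frac Cx+C\Big(\frac{l\log^6n}{n}\Big)^{1/4}.\tag{4}$$

*In particular, $\hat X_{n+1}-\tilde X_{n+1}=O_p(R_n)=o_p(1)$ under Assumptions 1–4.*

**Theorem 3.** *Suppose Assumptions 1–4 hold, $l\to\infty$, and $\kappa$ is Riemann integrable. Then $S_n/s_n$ converges in law to $N(0,1)$. If $Z$ is standard normal and independent of the data, then for every bounded continuous $\psi$,*

$$E\psi\Big(\frac{\hat X_{n+1}-\tilde X_{n+1}}{v_n}\Big)-E\psi\Big(\frac{s_nZ+B_n}{v_n}\Big)\to0.\tag{5}$$

*Every subsequential limit law of $(\hat X_{n+1}-\tilde X_{n+1})/v_n$ has mean zero and variance one. Hence the error is not $o_p(R_n)$ along any subsequence.*

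**Remark 1.** For the FSO predictor, $s_n^2\sim\sigma^2(l/n)\int_0^\infty\kappa^2$. The integral is $1$ for pure banding and $4/3$ for the trapezoidal taper used by MP. If the process is Gaussian, or if $\beta_n^2=o(l/n)$, then (5) says that $(\hat X_{n+1}-\tilde X_{n+1})/v_n$ is asymptotically standard normal.

**Remark 2.** Theorem 2 gives the following rates.

| Autocovariances | Bandwidth | Bound on $\hat X_{n+1}-\tilde X_{n+1}$ |
|---|---|---|
| $\gamma_s=0$ for $s>q$ | fixed $l\ge q$ | $n^{-1/2}$ |
| exponential decay | a large multiple of $\log n$ | $(\log n/n)^{1/2}$ |
| $\gamma_s=O(s^{-d})$, $d>1$ | $l\asymp n^{1/(2d)}$ | $n^{-(2d-1)/(4d)}$ |

**Remark 3.** The class of processes is strictly larger than that of MP. Take an AR($\infty$) process with i.i.d. innovations having four moments, and with positive coefficients $\phi_j^\infty=cj^{-5/4}$ summing to less than one. It satisfies Assumptions 1 and 4, but it violates the last condition in (3) whatever the bandwidth.

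### 3.4 Optimal prediction using the partial sample

**Corollary 1.** *Theorems 1–3 hold for the PSO predictor and its coefficients, for any $1\le p_n\le n$. In the expression $l\log^6n/n$ and in the condition $l\to\infty$, the bandwidth $l$ is then replaced by $\min(l,p_n)$.*

Taking $l=n$ gives the ordinary Yule–Walker forecast. If $p\to\infty$ and $p=o(n/\log^6n)$, its difference from the oracle of order $p$, multiplied by $(n/p)^{1/2}$, converges in law to $N(0,\sigma^2)$.

### 3.5 Data-based choice of the banding parameter

The next result applies to any selection rule whose output is rounded to a power of two.

**Corollary 2.** *Suppose Assumptions 1, 2 and 4 hold. Let $\hat l$ be any function of the data with values in $\{1,2,4,\dots\}$ such that $P(l_*\le\hat l\le l^*)\to1$, where $l_*\to\infty$ and $l^*\log^6n/n\to0$. Then the FSO predictor with bandwidth $\hat l$ satisfies*

$$\hat X_{n+1}-\tilde X_{n+1}=O_p\Big\{(l^*/n)^{1/2}+\sum_{s>l_*}|\gamma_s|\Big\}=o_p(1).$$

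*If $\gamma_s=O(s^{-d})$ with $d>1$, the sum may be replaced by $l_*^{1/2-d}$.*

## 4 Corrections towards positive definiteness

Three of the corrections of MP are eigenvalue thresholding, shrinkage towards white noise, and shrinkage towards a second order estimate. They act only when an eigenvalue falls below a vanishing threshold, so they satisfy (2).

The fourth, in their Section 4.2, can also act on a well-conditioned matrix. Let $d_i$ be the eigenvalues of $\hat\Gamma_n$, and let $\tilde d_i$ be the diagonal entries of a positive definite pilot estimate in the same eigenbasis. Each $d_i<\tilde d_i$ is replaced by
$$(1-cn^{-\nu})\max(d_i,0)+cn^{-\nu}\tilde d_i,$$
where $c>0$ and $\nu>1/2$. The matrix is then rescaled to have average eigenvalue $\hat\gamma_0$.

**Corollary 3.** *Suppose Assumptions 1–4 hold and this correction is used, with a pilot whose operator norm is $O_p(1)$, as it is for any consistent pilot. Then $\hat X_{n+1}-\tilde X_{n+1}=O_p(R_n+n^{1/2-\nu})=o_p(1)$. If $\nu\ge1$, Theorem 3 holds unchanged.*

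Thus Theorem 3 of MP is contained in our results for each of the four corrections.

## 5 Conclusions

Using the same data for estimation and forecasting does not change the first-order scale of the FSO error. This holds for bandwidths within a logarithmic factor of the dimension of the matrix, and with no condition on the decay of dependence beyond summability. We do not claim that the power 6 of the logarithm is optimal. The results concern probabilities and limit laws. Convergence of the mean squared error would also require control of the rare event on which the correction acts, and is not asserted.

## 6 Technical proofs

We work with a general $p$, which proves Corollary 1 along with the theorems, and we drop $p$ from $\phi,\hat\phi,\bar\phi,\Gamma,\hat\Gamma,\bar\Gamma$. Put

$$L=\min\{p,\lfloor c_\kappa l\rfloor\},\qquad\lambda=\log n,\qquad\rho=(L/n)^{1/2},\qquad\eta=\lambda^3\rho .$$

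Then $L\asymp\min(l,p)$ and $s_n\asymp\rho$. We assume throughout that $\sum_{s>l}|\gamma_s|\le c_1/16$. We may also assume that $n$ is large and $\eta\le1$, since otherwise (4) is trivial. In particular $L<n$.

Integrals over frequency are with respect to $d\omega/2\pi$, and $|h|_q$ is the corresponding $L^q$ norm. A vector $b$ is identified with $\sum_{j\ge1}b_je^{ij\omega}$ and is padded with zeros when necessary. The operator $\Pi$ retains the frequencies $1,\dots,p$, so that $\Gamma b=\Pi(Fb)$ for $b\in\mathbb R^p$. For a random trigonometric polynomial $Q$, $\|Q\|_r$ means $(E|Q|_\infty^r)^{1/r}$. An unsubscripted $\|\cdot\|$ is an operator norm. Finally,

$$\langle b,U\rangle_t=\sum_{j\ge1}b_jU_{t+1-j}.$$

### 6.1 Moment bounds

Let $\mathcal F_t=\sigma(\epsilon_s:s\le t)$ and $P_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$. As in Wu (2005), $Q-EQ=\sum_tP_tQ$ and $P_tQ=E(Q-Q^{(t)}|\mathcal F_t)$.

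Call a process *admissible* if it is a causal function of the same innovations and satisfies Assumption 1. For admissible $U$ and $V$, orthogonality of the $P_t$ gives

$$\sum_s|EU_0V_s|\le\Delta(U)\Delta(V).\tag{6}$$

We use the following consequence of Pinelis (1994, Proposition 2.1 and Theorem 4.1). If $q,r\ge2$ and the $D_t$ are martingale differences with values in $L^q$, then

$$\Big(E\big|\sum_t D_t\big|_q^r\Big)^{2/r}\le C_r\,q\sum_t\big(E|D_t|_q^r\big)^{2/r}.$$

By Bernstein's inequality, a real trigonometric polynomial $h$ of degree at most $n$ has $|h|\ge|h|_\infty/2$ on an interval of length $1/n$. Hence $|h|_\infty\le C|h|_{2\lambda}$. It follows that

$$\|Q-EQ\|_r^2\le C\Lambda\sum_t\|Q-Q^{(t)}\|_r^2\qquad(r=2,4),\tag{7}$$

with $\Lambda=1$ for a real variable $Q$ and $\Lambda=\lambda$ for a real trigonometric polynomial $Q$ of degree at most $n$.

**Lemma 1.** *Let $U,V$ be admissible. Let the $c_s$ be finitely many nonrandom real numbers ($\Lambda=1$) or real trigonometric polynomials of degree at most $n$ ($\Lambda=\lambda$), and put $|c|^2=\sum_s|c_s|_\infty^2$. For a finite integer interval $I$, let $Q=\sum_{u,v\in I}c_{u-v}U_uV_v$. Then*

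$$\Big\|\sum_sc_sU_s\Big\|_4\le C\Lambda^{1/2}|c|\Delta(U),\qquad \sup_t\|Q-Q^{(t)}\|_2\le C\Lambda^{1/2}|c|\Delta(U)\Delta(V),$$

$$\|Q-EQ\|_2\le C\Lambda|I|^{1/2}|c|\Delta(U)\Delta(V).$$

*Proof.* Replacing $\epsilon_t$ changes the linear form by at most $\sum_s|c_s|_\infty\delta_U(s-t)$ in $\|\cdot\|_4$. Young's inequality and (7) give the first bound. Next,

$$Q-Q^{(t)}=\sum_u(U_u-U_u^{(t)})\sum_vc_{u-v}V_v+\sum_v(V_v-V_v^{(t)})\sum_uc_{u-v}U_u^{(t)}.$$

By Hölder's inequality and the first bound,

$$\|Q-Q^{(t)}\|_2\le C\Lambda^{1/2}|c|\sum_{u\in I}\{\delta_U(u-t)\Delta(V)+\delta_V(u-t)\Delta(U)\}.$$

This gives the second bound. The third follows from (7), because $\sum_t\{\sum_{u\in I}\delta_U(u-t)\}^2\le|I|\Delta(U)^2$. ∎

Let $w_s=\kappa(|s|/l)$ for $|s|\le L$ and $w_s=0$ otherwise. Put

$$\hat F=\sum_sw_s\check\gamma_se^{is\omega},\qquad\bar F=\sum_sw_s\gamma_se^{is\omega},\qquad H=\hat F-\bar F,\qquad\xi_s=n^{1/2}(\check\gamma_s-E\check\gamma_s).$$

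We have $\hat F=n^{-1}\sum_{u,v=1}^nw_{u-v}\cos\{(u-v)\omega\}X_uX_v$. Also $|EH|_\infty\le C\rho^2$, since $E\check\gamma_s=(1-|s|/n)\gamma_s$. Lemma 1 therefore gives

$$\sup_\omega\|H(\omega)\|_2\le C\rho,\qquad\|H\|_2\le C\lambda\rho,\qquad\sup_t\|H-H^{(t)}\|_2\le C\frac{(L\lambda)^{1/2}}n,\tag{8}$$

$$\Big\|\sum_{s\ge0}c_s\xi_s\Big\|_2\le C\Big(\sum_s c_s^2\Big)^{1/2}\quad\text{for nonrandom real } c_s.\tag{9}$$

**Lemma 2.** *Let $U$ be admissible, $1\le m\le n$, and $I$ an integer interval with $|I|\ge m\lambda^2$. Let $\mathbb U_I$ be the matrix with rows $(U_t,\dots,U_{t-m+1})$, $t\in I$. Then $E\|\mathbb U_I\|^2\le C\Delta(U)^2|I|$.*

*Proof.* The time indices occurring in $\mathbb U_I$ form an interval $I'$ with $|I'|\le2|I|$. Set $U$ to zero outside $I'$ and add the rows with $t\notin I$. This can only increase the norm. The Gram matrix of the enlarged matrix is Toeplitz, with symbol

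$$Q=\sum_{u,v\in I',\,|u-v|<m}U_uU_v\cos\{(u-v)\omega\}.$$

So $\|\mathbb U_I\|^2\le|Q|_\infty$. By (6) and Lemma 1, $E|Q|_\infty\le C\Delta(U)^2\{|I|+\lambda(m|I|)^{1/2}\}$. ∎

We also use a standard approximation; compare Liu and Wu (2010). For each $\tau\in(0,1)$ there are an integer $k$ and a bounded admissible process $Y$ such that

$$Y_t\text{ is a function of }\epsilon_{t-k},\dots,\epsilon_t,\qquad\Delta(X-Y)\le\tau.\tag{10}$$

Indeed, let $X_t^{[k]}=E(X_t|\epsilon_{t-k},\dots,\epsilon_t)$. Then $\delta_{X-X^{[k]}}(j)\le2\min\{\delta_X(j),\|X_0-X_0^{[k]}\|_4\}$, so $\Delta(X-X^{[k]})\to0$ by dominated convergence. Fix a large $k$, truncate and recenter $X^{[k]}$ to obtain $Y$, and use $\Delta(X^{[k]}-Y)\le2(k+1)\|X_0^{[k]}-Y_0\|_4$. By (6), the autocovariances of $Y$ satisfy $\sum_s|\gamma_s-\gamma_s^Y|\le C\tau$.

### 6.2 The coefficient vector

Let $T(h)=[h_{i-j}]_{i,j=0}^p$ be the Toeplitz matrix of the Fourier coefficients of $h$. Then $\|T(h)\|\le|h|_\infty$, and $\|T(\bar F)-T(F)\|\le4\sum_{s>l}|\gamma_s|\le c_1/4$. By (8), the event

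$$\Omega=\{|H|_\infty\le c_1/4\}\quad\text{satisfies}\quad P(\Omega^c)\le C\eta^2 .$$

The spectra of $T(\bar F)$ and $\bar\Gamma$ lie in $[c_1/2,2c_2]$. On $\Omega$, so do those of $T(\hat F)$ and $\hat\Gamma$, and then $\hat\Gamma^*=\hat\Gamma$ by (2). When $p=n$ we also have $\hat F\ge c_1/2$ on $\Omega$, so corrections triggered by small values of the spectral estimate are inactive as well.

Write $A_p=1-\phi$, $\bar A=1-\bar\phi$ and $A=1-\sum_j\phi_j^\infty e^{ij\omega}$. We recall three classical facts, valid for summable autocovariances and positive $F$.

- $|A|^2F=\sigma^2>0$.
- The polynomial $1-\sum_j\phi_j(p)z^j$ has no zeros in $|z|\le1$.
- $\sum_j|\phi_j^\infty|<\infty$, and $\sum_{j\le p}|\phi_j(p)-\phi_j^\infty|\le C\sum_{j>p}|\phi_j^\infty|$ for large $p$.

For the first two see Brockwell and Davis (1991). The third is Baxter's inequality (Baxter, 1962; Kreiss et al., 2011, Lemmas 2.1 and 2.2). It shows that $\phi(p)\to\phi^\infty$ in $\ell_1$ and that $\sup_p|A_p|_\infty<\infty$.

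Put $a=\hat\phi-\bar\phi$, so that $S_n=\langle a,X\rangle_n$.

**Lemma 3.** *We have $E(|a|_2^21_\Omega)\le C\rho^2$ and $|\bar\phi-\phi|_2\le C\beta_n$. If $L\to\infty$, then $|\bar\phi-\phi|_2\ge\beta_n/C$ for large $n$.*

*Proof.* The Yule–Walker equations read $\Pi(FA_p)=0$ and $\Pi(\bar F\bar A)=0$. Hence

$$a=\hat\Gamma^{-1}\Pi(H\bar A)\ \text{ on }\Omega,\qquad \bar\phi-\phi=-\bar\Gamma^{-1}\Pi\{(e_++e_-)A_p\},\tag{11}$$

where $e_\pm=\sum_{s=1}^p(1-w_s)\gamma_se^{\pm is\omega}$ has $|e_\pm|_2=\beta_n$. By (8), $E|H\bar A|_2^2\le C\rho^2|\bar A|_2^2\le C\rho^2$. Both upper bounds follow.

Now let $L\to\infty$, so that $l,p\to\infty$. The frequencies of $e_-$ lie below $-l$, and therefore
$$|\Pi(e_-A_p)|_2\le\beta_n\sum_{j>l}|\phi_j(p)|=o(1)\beta_n.$$
The function $1/A_p$ has only nonnegative frequencies, so $e_+=\Pi\{A_p^{-1}\Pi(e_+A_p)\}$. It is uniformly bounded for large $p$, because $A_p\to A$ uniformly. Thus $|\Pi(e_+A_p)|_2\ge\beta_n/C$, which gives the lower bound. ∎

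The next lemma is a law of large numbers across lags. For central limit theorems at large lags, see Wu (2009).

**Lemma 4.** *Let $L\to\infty$ and $L/n\to0$, and put $\mu_h=\sum_j\gamma_j\gamma_{j+h}$. For fixed $h\ge0$ and nonrandom weights $|c_s|\le1$, possibly depending on $n$,*

$$\max_{1\le s\le L}|\xi_s|=o_p(L^{1/2}),\qquad\sum_{s=1}^Lc_s(\xi_s\xi_{s+h}-\mu_h)=o_p(L).$$

*Proof.* Take $Y$ as in (10). Lemma 1 gives $\|\xi_s\|_2\le C$ and $\|\xi_s-\xi_s^Y\|_2\le C\tau$. Consequently $E\max_{s\le L}|\xi_s-\xi_s^Y|^2\le CL\tau^2$. Also $|\mu_h-\mu_h^Y|\le C\tau$. As $\tau$ is arbitrary, it suffices to treat $Y$, and we drop the superscript.

For given $t,s,s'$, the product $Y_tY_{t+s}$ shares innovations with $Y_{t'}Y_{t'+s'}$ for at most $4(2k+1)$ values of $t'$. A joint cumulant of four such products vanishes unless they are connected by shared innovations. Thus $\operatorname{cum}(\xi_{s_1},\dots,\xi_{s_4})=O(1/n)$, uniformly in the lags. In particular $E\xi_s^4=O(1)$, so the maximum is $O_p(L^{1/4})$.

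For $s,s'>2k$,

$$E(Y_tY_{t+s}Y_{t'}Y_{t'+s'})=\gamma_{t'-t}\,\gamma_{t'-t+s'-s}.$$

Indeed, if $|t-t'|>k$, the earliest variable is independent of the other three and both sides vanish. Otherwise $(Y_t,Y_{t'})$ is independent of $(Y_{t+s},Y_{t'+s'})$.

So for $2k<s,s'\le L+h$ we have $E\xi_s\xi_{s'}=\mu_{s'-s}+O(L/n)$, and this covariance is zero if $|s-s'|>2k$. Omit the first $2k$ terms of the sum in the lemma, which contribute $O_p(1)$. The remainder has mean $O(L^2/n)$ and, by the cumulant bound, variance $O(L+L^2/n)$. ∎

**Lemma 5.** *Under the conditions of Theorem 3,*

1. $a'\Gamma a/s_n^2\to1$ *in probability;*
2. $\max_j|a_j|=o_p(\rho)$;
3. $\sup_{|c|_2\le1}P(|c'a|>\tau\rho)\to0$ *for every $\tau>0$, the supremum being over nonrandom vectors.*

*Proof.* Remainders are measured in $|\cdot|_2$. Let $H_0=H-EH$ and

$$H_+=\Pi H_0=n^{-1/2}\sum_{s=1}^Lw_s\xi_se^{is\omega}.$$

For any fixed $g$ with summable Fourier coefficients $g_h$,

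$$\Pi(H_0g)=H_+g+o_p(\rho).\tag{12}$$

To see this, take first $g=e^{ih\omega}$. The difference $\Pi(H_0g)-H_+g$ then consists of at most $2|h|$ coefficients of $H_0$. By (9), its root mean square norm is at most $C\rho\min\{1,(|h|/L)^{1/2}\}$. Sum against $|g_h|$ and use dominated convergence.

We have $\|\hat\Gamma-\Gamma\|=o_p(1)$, $|\bar A-A|_2\to0$ and $|EH|_\infty=o(\rho)$. So (8) and (11) give $a=\Gamma^{-1}\Pi(H_0A)+o_p(\rho)$. Take $g=A/F$, whose coefficients are summable by Wiener's lemma. Applying (12) to $g$ and to $A$,

$$\Gamma\,\Pi(H_0g)=\Pi(FH_+g)+o_p(\rho)=\Pi(H_+A)+o_p(\rho)=\Pi(H_0A)+o_p(\rho).$$

Therefore

$$a=H_+A/F+o_p(\rho).\tag{13}$$

Claim 2 follows from (13) and the first part of Lemma 4. By (9), the inner product of $H_+A/F$ with a nonrandom unit vector has second moment at most $C/n=o(\rho^2)$. This gives claim 3.

For claim 1, (13) yields

$$a'\Gamma a=\int|a|^2F=\sigma^2\int|H_+|^2F^{-2}+o_p(\rho^2).$$

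Riemann integrability of $\kappa$ implies $\sum_{s\ge1}|w_{s+1}-w_s|=o(L)$. By Lemma 4, for each $h\ge0$,

$$n\int|H_+|^2e^{\pm ih\omega}=\sum_{s\ge1}w_sw_{s+h}\xi_s\xi_{s+h}=\mu_h\sum_{s\ge1}w_s^2+o_p(L).$$

The $\mu_h$ are the Fourier coefficients of $F^2$. Approximating $F^{-2}$ uniformly by trigonometric polynomials, we obtain $n\int|H_+|^2F^{-2}=\sum_{s\ge1}w_s^2+o_p(L)$, which proves claim 1. ∎

*Proof of Theorem 1.* The rate follows from Lemma 3. So does $v_n\asymp R_n$, because $EB_n^2=(\bar\phi-\phi)'\Gamma(\bar\phi-\phi)\asymp|\bar\phi-\phi|_2^2$. The quadratic form in the theorem equals $a'\Gamma a+2a'\Gamma(\bar\phi-\phi)+EB_n^2$. By claims 1 and 3 of Lemma 5, this is $v_n^2+o_p(v_n^2)$. ∎

### 6.3 Moving the forecast origin

Let $\mathcal H$ be the space of real cosine polynomials of degree at most $L$, with norm $|\cdot|_\infty$. The space $\mathbb R^m$ carries the Euclidean norm. The following lemma is the main step. Its summation by parts resembles the Poisson equation device of stochastic approximation (Benveniste et al., 1990).

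**Lemma 6.** *Fix $K\ge1$. Let $1\le m\le\min(n,KL\lambda)$ and $N=\lceil m\lambda^2\rceil$. Suppose that*

- *$\alpha:\mathcal H\to\mathbb R^m$ is a nonrandom $C^2$ map with $\sup_h\|D^j\alpha(h)\|\le K\rho^{-j}$ for $j=0,1,2$;*
- *$b$ is a nonrandom finite vector with $|b|_2\le K$;*
- *$\psi\in C^2(\mathbb R)$ satisfies $|\psi|,|\psi'|,|\psi''|\le K$.*

*Then*

$$\Big|E\psi\big(\langle b+\alpha(H),X\rangle_n\big)-\frac1N\sum_{u=1}^NE\psi\big(\langle b+\alpha(H),X\rangle_{n+u}\big)\Big|\le C_K\,\eta^{1/2}.$$

*Proof.* Constants may depend on $K$, but not on the number $M\ge1$ that is chosen at the end. Since $N\le CL\lambda^3$,

$$N\lambda/n\le C\eta^2,\qquad N/(n\rho)\le C\eta.\tag{14}$$

*Step 1: a stationary cutoff.* In the notation of Lemma 2, let

$$\mathbb X=\mathbb X_{[n+1,n+N]},\qquad\chi_t=\min\Big\{1,\Big(2-\frac{\|\mathbb X_{[t-N,t+N]}\|}{MN^{1/2}}\Big)_+\Big\}.$$

Lemma 2 gives $E(1-\chi_t)\le C/M^2$. For $1\le u\le N$, the matrix $\mathbb X$ is a submatrix of $\mathbb X_{[n+u-N,n+u+N]}$. Hence

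$$\|\mathbb X\|\le2MN^{1/2}\quad\text{as soon as one of }\chi_{n+1},\dots,\chi_{n+N}\text{ is nonzero.}\tag{15}$$

*Step 2: shifting the sample.* Put $G_u(h)=\chi_{n+u}\,\psi(\langle b+\alpha(h),X\rangle_{n+u})$. Let $H^\sharp$ be $H$ computed from $X_2,\dots,X_{n+1}$. By stationarity, $EG_{u-1}(H)=EG_u(H^\sharp)$. With $\theta_u=1-(u-1)/N$ and $G=\sum_{u=1}^N\theta_uG_u$, summation by parts gives

$$EG_0(H)-\frac1N\sum_{u=1}^NEG_u(H)=E\{G(H^\sharp)-G(H)\}.\tag{16}$$

The shift adds one observation and removes another, so $H^\sharp-H=n^{-1}(X_{n+1}W_1-X_1W_2)$, where

$$W_1=X_{n+1}+2\sum_{s=1}^Lw_sX_{n+1-s}\cos s\omega,\qquad W_2=X_1+2\sum_{s=1}^Lw_sX_{1+s}\cos s\omega .$$

By Lemma 1, $\|W_i\|_4\le C(L\lambda)^{1/2}$. Hence $\|H^\sharp-H\|_2^2\le CL\lambda/n^2$.

Unless all the cutoffs vanish, in which case $G=0$, the chain rule and (15) give

$$|D^2G(h)[g,g]|\le C\big|\mathbb X\,D\alpha(h)[g]\big|_2^2+CN^{1/2}\big|\mathbb X\,D^2\alpha(h)[g,g]\big|_2\le CM^2N\rho^{-2}|g|_\infty^2 .$$

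By Taylor's formula, the right side of (16) therefore equals

$$n^{-1}E(X_{n+1}\Xi_1)-n^{-1}E(X_1\Xi_2)+O(M^2N\lambda/n),\qquad\Xi_i=DG(H)[W_i].\tag{17}$$

*Step 3: the first-order terms.* Drop the index $i$. For any $s$, because $X_s$ is centered,

$$|E(X_s\Xi)|=\Big|\sum_tE(P_tX_s\,P_t\Xi)\Big|\le\Delta(X)\sup_t\|\Xi-\Xi^{(t)}\|_{4/3}.\tag{18}$$

Write $\Xi=y'd$, where

$$y=\mathbb X'z,\qquad z_u=\theta_u\chi_{n+u}\psi'\big(\langle b+\alpha(H),X\rangle_{n+u}\big),\qquad d=D\alpha(H)[W].$$

We have $|z|_2\le CN^{1/2}$ and $|d|_2\le C\rho^{-1}|W|_\infty$. By (15), $|y|_2\le CMN$.

Fix $t$, and let $J=\sum_s|X_s-X_s^{(t)}|$ and $V=|H-H^{(t)}|_\infty$. Then $\|J\|_4\le\Delta(X)$, and $\|V\|_2\le C(L\lambda)^{1/2}/n$ by (8). Since $|W-W^{(t)}|_\infty\le2J$,

$$|d-d^{(t)}|_2\le C(\rho^{-1}J+\rho^{-2}V|W|_\infty).$$

Convolution with the sequence $X-X^{(t)}$ has norm at most $J$ on $\ell_2$. Hence

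$$\|\mathbb X-\mathbb X^{(t)}\|\le J,\qquad|\chi_s-\chi_s^{(t)}|\le JN^{-1/2},\qquad\sum_s\langle b,X-X^{(t)}\rangle_s^2\le K^2J^2.$$

If $z=z^{(t)}=0$, then $y=y^{(t)}$. Otherwise, by (15), one of $\mathbb X$ and $\mathbb X^{(t)}$ has norm at most $2MN^{1/2}$. The two cases are symmetric, so suppose it is $\mathbb X$. From

$$\mathbb X\alpha(H)-\mathbb X^{(t)}\alpha(H^{(t)})=\mathbb X\{\alpha(H)-\alpha(H^{(t)})\}+(\mathbb X-\mathbb X^{(t)})\alpha(H^{(t)})$$

we get $|z-z^{(t)}|_2\le C(J+MN^{1/2}\rho^{-1}V)$. Also $y-y^{(t)}=\mathbb X'(z-z^{(t)})+(\mathbb X-\mathbb X^{(t)})'z^{(t)}$. So in all cases

$$|y-y^{(t)}|_2\le CM^2(N^{1/2}J+N\rho^{-1}V).$$

Combining the bounds on $y$ and $d$,

$$|\Xi-\Xi^{(t)}|\le CM^2\big(N^{1/2}\rho^{-1}J|W|_\infty+N\rho^{-2}V|W|_\infty+N\rho^{-1}J\big).$$

Hölder's inequality and (14) now yield

$$n^{-1}\|\Xi-\Xi^{(t)}\|_{4/3}\le CM^2\Big\{\Big(\frac{N\lambda}n\Big)^{1/2}+\frac{N\lambda}n+\frac N{n\rho}\Big\}\le CM^2\eta .$$

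By (17) and (18), the quantity (16) is $O(M^2\eta)$. Removing the cutoffs from its left side costs at most $C/M^2$. Take $M^2=\eta^{-1/2}$. ∎

To apply Lemma 6, we replace $a$ by a short vector that depends smoothly on $H$.

**Lemma 7.** *There is a nonrandom $m$ with $1\le m\le\min(p,CL\lambda)$ such that the vector $a^{[m]}$ of the first $m$ coordinates of $a$ satisfies $|a-a^{[m]}|_2\le Cn^{-2}$ on $\Omega$. Moreover, for each $x\ge\rho$ there is a map $\alpha_x$ as in Lemma 6, with $K$ independent of $x$, such that*

$$|\alpha_x(H)|_2\le|a|_2/x\ \text{ on }\Omega,\qquad\alpha_x(H)=a^{[m]}/x\ \text{ on }\Omega\cap\{|a|_2\le x\}.$$

*Proof.* Let $T$ be $T(\bar F)$ or, on $\Omega$, $T(\hat F)$. Let $\mathbf e_0$ be the coordinate vector of index 0. The Yule–Walker equations show that $T^{-1}\mathbf e_0/(T^{-1})_{00}$ equals $(1,-\bar\phi')'$ or $(1,-\hat\phi')'$, respectively.

We use the decay of inverses of band matrices (Demko et al., 1984), as MP did. In the series

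$$T^{-1}\mathbf e_0=(2c_2)^{-1}\sum_{j\ge0}\{I-T/(2c_2)\}^j\mathbf e_0,$$

the $j$th summand is supported on the coordinates $0,\dots,jL$ and has norm at most $\{1-c_1/(4c_2)\}^j$. Also $(T^{-1})_{00}\ge1/(2c_2)$. The first claim follows with $m=\min\{p,\lceil C_0L\lambda\rceil\}$ and $C_0$ large.

Choose a smooth $\varphi:\mathbb R\to(0,\infty)$ that equals $1/y$ on $[c_1/2,2c_2]$ and equals 1 outside a compact set. For symmetric $T$ we have $\varphi(T)=I+\int_{\mathbb R}e^{iuT}f(u)\,du$, with $f$ a Schwartz function. Duhamel's formula bounds the $j$th derivative of $T\mapsto e^{iuT}$ by $|u|^j$ in operator norm. So $T\mapsto\varphi(T)$ and its first two derivatives are bounded, independently of the dimension. As $\varphi(T)_{00}\ge\inf\varphi>0$, the same is true of

$$\Phi:\mathcal H\to\mathbb R^m,\qquad\Phi(h)_j=-\frac{\varphi(T(\bar F+h))_{j0}}{\varphi(T(\bar F+h))_{00}} .$$

On $\Omega$ we have $\Phi(H)-\Phi(0)=a^{[m]}$.

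Finally let $\pi(y)=y\,\zeta(|y|_2^2)$, where $\zeta$ is smooth, takes values in $[0,1]$, equals 1 on $[0,1]$ and vanishes on $[2,\infty)$. The map $\pi$ and its first two derivatives are bounded independently of $m$. Since $x\ge\rho$ and $\rho\le1$, the map $\alpha_x(h)=\pi(\{\Phi(h)-\Phi(0)\}/x)$ has the required properties. ∎

### 6.4 The predictor

*Proof of Theorem 2.* Take a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=0$ and $\psi(y)=1$ for $|y|\ge1$. Then $\psi(y)\le C|y|$. For $x\ge\rho$, Lemma 6 with $b=0$, followed by the Cauchy–Schwarz inequality and Lemma 2, gives

$$E\psi(\langle\alpha_x(H),X\rangle_n)\le C\eta^{1/2}+CN^{-1/2}E\big(\|\mathbb X\|\,|\alpha_x(H)|_2\big)\le C\eta^{1/2}+C\big(E|\alpha_x(H)|_2^2\big)^{1/2}.$$

By Lemmas 3 and 7, $E|\alpha_x(H)|_2^2\le C\rho^2/x^2+C\eta^2$. The complement of $\Omega\cap\{|a|_2\le x\}$ also has probability at most $C\rho^2/x^2+C\eta^2$. Hence

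$$P(|\langle a^{[m]},X\rangle_n|>x)\le C\rho/x+C\eta^{1/2}.$$

By Lemma 7, $E(|\langle a-a^{[m]},X\rangle_n|1_\Omega)\le Cn^{-3/2}\le C\rho$. After enlarging $C$ to cover small $x$, we obtain

$$P(|S_n|>x)\le C\rho/x+C\eta^{1/2}\qquad(x>0).\tag{19}$$

Lemma 3 gives $E|B_n|\le C\beta_n$. Together with (19) and Markov's inequality, this proves (4). ∎

The limit law needs one further elementary fact.

**Lemma 8.** *Fix $Y$ as in (10). Let $V=\langle x,Y\rangle_0$ and $V'=\langle c,Y\rangle_0$, where $x$ and $c$ are nonrandom finite vectors of norm at most $K$. Then*

$$Ee^{i(V+V')}-e^{-EV^2/2}Ee^{iV'}\to0,$$

*uniformly as $\max_j|x_j|+|EVV'|\to0$.*

*Proof.* Consider any sequence of pairs $(x,c)$ with $\max_j|x_j|+|EVV'|\to0$. Each of $V$ and $V'$ is a sum of $k+1$ weighted sums of independent, bounded, centered variables, so both are uniformly sub-Gaussian. Along a subsequence, $(V,V')$ therefore converges in law and in all moments, to a limit with a finite moment generating function.

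Cumulants of $Y$ of order $r$ are bounded, and vanish unless all their indices lie within $rk$ of each other. Consider a joint cumulant of $(V,V')$ of order $r\ge3$ that involves $V$. Bound one weight by $\max_j|x_j|$, apply the Cauchy–Schwarz inequality to two others, and bound the rest by $K$. This shows that the cumulant is $O(\max_j|x_j|)$. As also $EVV'\to0$, the first coordinate of the limit is normal and independent of the second. The claim follows. ∎

*Proof of Theorem 3.* We show that for any bounded real sequence $\vartheta_n$, and any nonrandom finite vectors $b=b_n$ of bounded norm,

$$E\exp\{i\vartheta_nS_n/s_n+i\langle b,X\rangle_n\}-e^{-\vartheta_n^2/2}E\exp\{i\langle b,X\rangle_n\}\to0.\tag{20}$$

By claim 1 of Lemma 5, $P(|a|_2\le x)\to1$ when $x$ is a large fixed multiple of $\rho$. For this $x$, put $\mathbf a=\vartheta_n(x/s_n)\alpha_x(H)$. This vector is $\mathcal F_n$-measurable and has bounded norm. With probability tending to one, it is within $Cn^{-3/2}$ of $\vartheta_na/s_n$. So Lemma 6, applied to the cosine and the sine, shows that the first expectation in (20) equals

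$$\frac1N\sum_{u=1}^NE\exp\{i\langle b+\mathbf a,X\rangle_{n+u}\}+o(1).\tag{21}$$

Take $Y$ as in (10). By Lemmas 1 and 2 applied to $X-Y$, replacing $X$ by $Y$ in the brackets of (21), with $\mathbf a$ unchanged, costs at most $C\tau$. The terms with $u<m+k$ may be ignored, since $(m+k)/N\to0$.

For each remaining $u$, split $b=b^1+b^2+b^3$ according to $j\le u-k$, $u-k<j\le u$ and $j>u$. The average of $|b^2|_2^2$ over $u$ is $O(k/N)$, so $b^2$ may be dropped at a cost of $o(1)$. The variable $\langle b^3,Y\rangle_{n+u}$ is $\mathcal F_n$-measurable. The variables $Y_t$ in $\langle b^1+\mathbf a,Y\rangle_{n+u}$ all have $t>n+k$, so they are independent of $\mathcal F_n$.

We apply Lemma 8 conditionally on $\mathcal F_n$. By claim 2 of Lemma 5, $\max_j|\mathbf a_j|=o_p(1)$. The conditional covariance of $\langle\mathbf a,Y\rangle_{n+u}$ and $\langle b^1,Y\rangle_{n+u}$ is the inner product of $\mathbf a$ with a nonrandom vector of bounded norm. By claim 3 it is $o_p(1)$, uniformly in $u$. By claim 1, the conditional variance of $\langle\mathbf a,Y\rangle_{n+u}$ is $\vartheta_n^2+O(\tau)+o_p(1)$. Therefore, uniformly in $u$,

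$$E\exp\{i\langle b^1+b^3+\mathbf a,Y\rangle_{n+u}\}=e^{-\vartheta_n^2/2}E\exp\{i\langle b^1+b^3,Y\rangle_{n+u}\}+O(\tau)+o(1).$$

Average over $u$, restore $b^2$ and $X$ on the right, and use stationarity. The left side of (20) is then $O(\tau)+o(1)$, with an implied constant independent of $\tau$. This proves (20).

Taking $b=0$ gives the normal limit of $S_n/s_n$. Next take $\vartheta_n=ts_n/v_n$ and $b=t(\bar\phi-\phi)/v_n$ for real $t$. This shows that the characteristic functions of the two variables in (5) differ by $o(1)$ at every $t$. The second variable has mean zero and variance one, and its fourth moment is bounded by Lemma 1. It is therefore tight, and all its subsequential limits have mean zero and variance one. Lévy's continuity theorem along subsequences gives (5). The last assertion follows from $v_n\asymp R_n$. ∎

*Proof of Corollary 2.* Indicate the bandwidth by a subscript, and let $l$ range over the powers of two in $[l_*,l^*]$. Summing (19) over this geometric grid gives

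$$P\big(\max_l|S_{n,l}|>x\big)\le C(l^*/n)^{1/2}/x+C(l^*\lambda^6/n)^{1/4}.$$

As in (11), $\bar\phi_{2l}-\bar\phi_l=\bar\Gamma_{2l}^{-1}\Pi\{(\bar F_{2l}-\bar F_l)\bar A_l\}$. Hence

$$E|B_{n,2l}-B_{n,l}|\le C\sum_{l<s\le2c_\kappa l}|\gamma_s|.$$

Each $s$ occurs in a bounded number of these sums. Telescoping from the smallest grid point, and applying Lemma 3 there, gives $E\max_l|B_{n,l}|\le C\sum_{s>l_*}|\gamma_s|$. If $\gamma_s=O(s^{-d})$, Lemma 3 gives instead $E\max_l|B_{n,l}|\le C\sum_ll^{1/2-d}\le Cl_*^{1/2-d}$. ∎

*Proof of Corollary 3.* On $\Omega$ all the $d_i$ lie in $[c_1/2,2c_2]$. They are changed by $O_p(n^{-\nu})$, uniformly in $i$, and the rescaling factor is $1+O_p(n^{-\nu})$. Thus $\|\hat\Gamma^*-\hat\Gamma\|=O_p(n^{-\nu})$, and the coefficient vector changes by $O_p(n^{-\nu})$ in norm. By the Cauchy–Schwarz inequality, the forecast changes by $O_p(n^{1/2-\nu})$. This is $o_p(s_n)$ when $\nu\ge1$ and $l\to\infty$. ∎
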